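# The size of bounded-parameter abstractions of Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-parameter Markov decision processes (BMDPs, or interval MDPs) were introduced so that a small model could give guaranteed bounds on the values of a large MDP. We determine how small that model can be. Let $H=1/(1-\gamma)$ be the horizon, and let $\varepsilon$ be the permitted width of a value interval, as a fraction of the range of values.

If abstract states are the blocks of a partition, no bound in terms of $\varepsilon$ and $H$ exists: there are arbitrarily large factored chains for which every nontrivial partition gives width at least $1/12$. If abstract states may overlap, a single finite BMDP abstracts every MDP with a given action set to accuracy $\varepsilon$. For a fixed number of actions, the number of abstract states that is necessary and sufficient is a tower of twos of height
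$$\Theta\big(H\ln(1+\varepsilon^{-1/2}H^{-3/4})\big).$$
This height is $\Theta(H^{1/4}/\sqrt{\varepsilon})$ when $\varepsilon\ge H^{-3/2}$. The lower bound applies to every BMDP that simulates the given MDP, even if there is one action and only one state needs a tight bound. In contrast, polynomially many states suffice when intervals are replaced by convex sets. We also give an exact fixed-point formula for the accuracy lost by merging two states of a Markov chain.

*Keywords:* Markov decision processes; Interval MDPs; State aggregation; Probabilistic simulation; Lower bounds

## 1. Introduction

State aggregation is a standard way to plan in a Markov decision process (MDP) that is too large to solve. The members of an aggregate rarely have identical transition probabilities. Givan, Leach and Dean [7] proposed to record the range of each probability, obtaining a *bounded-parameter MDP* (BMDP) whose solution brackets the values of the original problem. Under the name *interval MDP*, this construction is now widely used in verification and control [16].

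The method pays off only if the BMDP is small and its value intervals are narrow. The experiments in [7] show a tension between these aims. At 0.2% inaccuracy, three of their problems reduce to 114, 122 and 347 states, while exact minimization already gives 114, 131 and 347. In this paper we ask how many states a BMDP needs in order to bound the values of an MDP to a given accuracy.

One might expect a small answer. We ask only for accurate values, and states can be grouped by value into a few classes. Such a grouping does work if the abstract model may use arbitrary convex sets of transition probabilities. Intervals behave very differently, as Table 1 shows.

**Table 1.** Worst-case number of abstract states for accuracy $\varepsilon$, with a fixed number of actions. Here $h=H\ln(1+\varepsilon^{-1/2}H^{-3/4})$.

| Abstract model | Size | Result |
|---|---|---|
| Convex sets, partition | $O(H/\varepsilon^2)$ | Proposition 1 (folklore) |
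| Intervals, partition | unbounded for $\varepsilon<1/12$ | Theorem 3 |
| Intervals, any simulation | $\mathrm{tow}(\Theta(h))$ | Theorem 1 |
| The same, for fixed $\gamma$ and fixed branching $d\ge3$ | $\exp(\varepsilon^{-\Theta(1)})$ | Theorem 6 |

The cause is that intervals forget which probabilities vary together. Suppose two states each have a good successor and a bad one, and the abstraction distinguishes all four successors. If we merge the two states, the BMDP may move to the good successors only, or to the bad ones only. Distinctions at one step therefore force distinctions at the preceding step, even when they are irrelevant to value. Their number can grow exponentially with each step.

An informal calculation explains the exponent $1/4$. Over a long run, the value can fluctuate by about $H^{-1/2}$ per step. An abstraction can stop distinguishing among a fraction $\eta$ of the successors, chosen to have nearly equal values, at a cost of about $\eta^2H^{-1/2}$ per step. Over $H$ steps it can afford $\eta\approx\sqrt\varepsilon\,H^{-1/4}$. Distinctions then propagate for about $1/\eta$ steps, and this is the height of the tower.

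The paper is organized as follows. Section 2 fixes notation. Section 3 defines interval abstractions and states the main theorem. Section 4 computes the cost of merging two states and treats partitions. Section 5 proves the two halves of the main theorem, and Section 6 treats sparse models. We close with related work. The proofs of the lemmas are in Appendix A.

## 2. Exact and bounded-parameter Markov decision processes

An MDP $M=\langle Q,A,F,R\rangle$ has finite sets of states and actions, a distribution $F_s(\alpha)$ on $Q$ for each state $s$ and action $\alpha$, and rewards $R(s)\in[0,1]$. A *chain* is an MDP with one action, which we omit from the notation. Throughout,
$$\gamma\in[1/2,1),\qquad \beta=1-\gamma,\qquad H=1/\beta,\qquad m=|A|.$$
We multiply discounted values by $\beta$ so that they lie in $[0,1]$. The optimal value function then satisfies
$$v(s)=\beta R(s)+\gamma\max_\alpha F_s(\alpha)\cdot v .$$

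A BMDP has a finite state set $B$, reward intervals $[R_\downarrow(b),R_\uparrow(b)]\subseteq[0,1]$, and a closed interval for each transition probability. We write $\mathcal F(b,\alpha)$ for the nonempty set of distributions on $B$ that respect the intervals at $(b,\alpha)$. Interval value iteration [7] computes the solutions of
$$
\begin{aligned}
U(b)&=\beta R_\uparrow(b)+\gamma\max_\alpha\max_{p\in\mathcal F(b,\alpha)}p\cdot U,\\
L(b)&=\beta R_\downarrow(b)+\gamma\max_\alpha\min_{p\in\mathcal F(b,\alpha)}p\cdot L .
\end{aligned}\tag{1}
$$
In the notation of [7], $U=\beta V_{\uparrow\mathrm{opt}}$ and $L=\beta V_{\downarrow\mathrm{pes}}$. The *width* of $b$ is $U(b)-L(b)$.

The right sides of (1) define monotone contractions $I_\uparrow$ and $I_\downarrow$. Iterating them gives the usual comparison principle:
$$I_\uparrow\bar U\le\bar U\ \Rightarrow\ U\le\bar U,\qquad I_\downarrow\bar L\ge\bar L\ \Rightarrow\ L\ge\bar L.\tag{2}$$

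Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and $\mathrm{tow}(x)=\mathrm{tow}(\lfloor x\rfloor)$. Let $\log^*x$ be the least integer $k\ge0$ with $\mathrm{tow}(k)\ge x$. Finally, let $\psi(x)=x(1-x)$. Every random variable $X$ in $[0,1]$ satisfies
$$\mathbb E\,\psi(X)=\psi(\mathbb EX)-\operatorname{Var}X.\tag{3}$$

## 3. Interval abstractions

A partition of $Q$ induces a BMDP whose states are the blocks [3,7]. Each state and action has a *row*, giving the probability of entering each block. The intervals of a block are the smallest ones that contain the rows and rewards of its members.

To make our lower bounds independent of any construction, we use the more general relation of Jonsson and Larsen [13], adapted to actions and rewards.

**Definition 1.** A *simulation* of $M$ by a BMDP with the same actions is a relation $\sim$ between $Q$ and $B$ such that, whenever $s\sim b$:

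(a) $R_\downarrow(b)\le R(s)\le R_\uparrow(b)$;

(b) for each action $\alpha$ there is a random pair $(S,Z)$, called a *witness*, such that $S$ has law $F_s(\alpha)$, the law of $Z$ lies in $\mathcal F(b,\alpha)$, and $S\sim Z$ with probability one.

The BMDP *certifies $s$ to accuracy $\varepsilon$* if some simulation relates $s$ to a state of width at most $\varepsilon$.

Membership in a block of a partition is a simulation. The definition also permits overlapping blocks, randomized assignments to blocks, and assignments that depend on the history. The following standard fact justifies the word "certifies".

**Lemma 1.** *If $s\sim b$, then $L(b)\le v(s)\le U(b)$. Moreover, a controller for $M$ with memory set $B$ attains value at least $L(b)$ from $s$.*

**Proof.** See Appendix A. □

**Definition 2.** $K(\varepsilon,\gamma,m)$ is the least $K$ such that every MDP with $m$ actions has a BMDP with at most $K$ states that certifies all its states to accuracy $\varepsilon$.

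Our main result determines this quantity. Put
$$u=\varepsilon^{-1/2}H^{-3/4},\qquad h=H\ln(1+u).\tag{4}$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $\gamma\in[1/2,1)$, $\varepsilon\in(0,1/8)$ and $m\ge1$,*
$$\mathrm{tow}(ch)\le K(\varepsilon,\gamma,m)\le\mathrm{tow}(Ch+\log^*m).$$

Theorem 1 follows from Theorems 4 and 5 below. For comparison, we record a folklore consequence of grouping states by value [1,11] and retaining their rows [14].

**Proposition 1.** *Suppose that in (1) the set $\mathcal F(b,\alpha)$ is the convex hull of the rows of the members of $b$. Then every MDP has a partition into $O(mH/\varepsilon^2)$ blocks, each of width at most $\varepsilon$.*

**Proof.** Group states by a chosen optimal action, by reward rounded down to a multiple of $\varepsilon/4$, and by value rounded down to a multiple of $\beta\varepsilon/4$. Let $x(b)$ be the rounded value of block $b$. Applying the Bellman equation to each member gives $I_\uparrow x\le x+\beta\varepsilon/2$. Using the common optimal action gives $I_\downarrow x\ge x-\beta\varepsilon/2$. Now apply (2) to $x\pm\varepsilon/2$. □

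## 4. The cost of merging states

Our lower bounds use one property of intervals. If two distributions lie in $\mathcal F(b)$, so does every distribution that lies between them in each coordinate. The next lemma turns this property into a recursion.

**Lemma 2.** *Let a BMDP simulate a chain, with $s\sim b$ and $t\sim b$. Suppose that functions $g$ and $D$ satisfy the following conditions for all $b'\in B$:*

*(i) $U(b')\ge g(s')$ whenever $s'$ is a successor of $s$ or $t$ and $s'\sim b'$;*

*(ii) $2U(b')\ge g(s')+g(t')+D(s',t')$ whenever $s'$ and $t'$ are successors of $s$ and $t$ respectively, and both are related to $b'$.*

*Then there are $y\in[0,1]$ and a coupling $(S,T)$ of $F_s$ and $F_t$ such that*
$$2U(b)\ge2\beta\max\{R(s),R(t)\}+\gamma\,\mathbb E\Big[g(S)+g(T)+\min\big\{D(S,T),\ |g(S)-y|+|g(T)-y|\big\}\Big].$$

**Proof.** See Appendix A. □

For any pair $(s',t')$, condition (i) already implies (ii) with $D(s',t')=|g(s')-g(t')|$.

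**Definition 3.** The *merging cost* of a chain is the unique function $\Delta$ on $Q\times Q$ satisfying
$$\Delta(s,t)=\beta|R(s)-R(t)|+\gamma\min_{y\in[0,1]}\ \min_{(S,T)}\ \mathbb E\min\big\{\Delta(S,T),\ |v(S)-y|+|v(T)-y|\big\},\tag{5}$$
where $(S,T)$ ranges over couplings of $F_s$ and $F_t$.

The right side is a $\gamma$-contraction, and the minima exist by compactness. Without the second term inside the braces, (5) defines the bisimulation metric of [5]. The second term says that differences between successors can be ignored cheaply near one value $y$.

**Theorem 2.** *For any two states $s,t$ of a chain, the least width of an abstract state related to both, over all BMDPs and all simulations, is exactly $\Delta(s,t)$.*

**Proof.** Let $\Delta_k$ be the iterates of (5), starting from $\Delta_0=0$. If $s\sim b$ and $t\sim b$, then
$$2U(b)\ge v(s)+v(t)+\Delta_k(s,t).$$
For $k=0$ this follows from Lemma 1. The inductive step is Lemma 2 with $g=v$ and $D=\Delta_k$. Hence the inequality holds for $\Delta$. Replacing every reward $r$ by $1-r$ in both models changes $v$ to $1-v$ and $U$ to $1-L$, and leaves $\Delta$ unchanged. Thus $2L(b)\le v(s)+v(t)-\Delta(s,t)$, and the width is at least $\Delta(s,t)$.

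For the converse, take as abstract states a copy of the chain together with all pairs $(s,t)$. Relate each state to its copy and to the pairs that contain it. At a pair $(s,t)$, let the reward interval have endpoints $R(s)$ and $R(t)$, and fix $y$ and $(S,T)$ attaining (5). Let $E$ be the set of pairs at which the first term in the braces is no larger than the second. For $q\in Q$ put
$$\nu(q)=\Pr[S=q,(S,T)\notin E]+\Pr[T=q,(S,T)\notin E].$$
Give each pair in $E$ its exact probability under the coupling, each other pair probability zero, and each copied state $q$ the interval $[0,\min\{1,\nu(q)\}]$. A witness for $s$ takes $Z=(S,T)$ on $E$ and $Z=S$ otherwise. The witness for $t$ is symmetric.

Every admissible row $p$ gives the copied states total mass $\frac12\sum_q\nu(q)$. Therefore
$$\Big|\sum_q\big(p(q)-\tfrac12\nu(q)\big)v(q)\Big|=\Big|\sum_q\big(p(q)-\tfrac12\nu(q)\big)(v(q)-y)\Big|\le\tfrac12\sum_q\nu(q)|v(q)-y|.$$
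By (5), the functions equal to $v$ on the copy and to $\frac12(v(s)+v(t)\pm\Delta(s,t))$ on pairs satisfy the hypotheses of (2). □

### Partitions

In a partition, two states that are separated remain separated in every context. This can rule out all compression. Our example is a shift register fed by a coin.

**Theorem 3.** *For every $\gamma\in[1/2,1)$ and $n\ge2$ there is a chain with $2^n+2$ states in which every partition, other than the partition into singletons, has a block of width at least $1/12$.*

**Proof.** The states are the registers $x\in\{0,1\}^n$ and two absorbing states, *win* and *lose*, with rewards $1$ and $0$. Put $R(x)=(x_1+2x_n)/3$ and $x^\xi=(\xi,x_1,\dots,x_{n-1})$. From $x$, move to each of $x^0$ and $x^1$ with probability $1/(4\gamma)$. Divide the remaining probability between *win* and *lose* in the proportions $R(x)$ and $1-R(x)$. Then
$$v(x)=\tfrac12R(x)+\tfrac14\big(v(x^0)+v(x^1)\big).$$
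Thus $v(x)=\sum_{k\ge0}2^{-k-1}\mathbb E R(X_k)$, where $X_k$ is the register after $k$ fair bits have been shifted in. It follows that
$$\tfrac1{12}\le v(x)\le\tfrac{11}{12},\qquad v(x^1)-v(x^0)\ge\tfrac16 .$$

Suppose every block has width less than $1/12$. By Lemma 1, *win* and *lose* are singletons. Let $x$ and $z$ share a block. The row that agrees with $x$ on register blocks and with $z$ on the absorbing states is admissible there. Comparing it with the row of $x$ shows that the width is at least $|R(x)-R(z)|/2$. Distinct rewards differ by at least $1/3$, so $x$ and $z$ agree in bits $1$ and $n$.

If some block is not a singleton, choose $x,z$ in a common block and $i$ with $x_i\ne z_i$, with $i$ as large as possible over all such choices. Then $i<n$. Each $x^\xi$ differs from each $z^{\xi'}$ in position $i+1$, and registers with different first bits are separated. Hence $x^0,x^1,z^0,z^1$ lie in four different blocks.

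For either $\xi$, consider the row that puts $1/(4\gamma)$ on each of the blocks of $x^\xi$ and $z^\xi$ and agrees with $x$ on the absorbing states. Each of its coordinates comes from the row of $x$ or that of $z$, so it is admissible. By Lemma 1, the block of $x$ has width at least
$$\tfrac14\big(v(x^1)+v(z^1)-v(x^0)-v(z^0)\big)\ge\tfrac1{12},$$
a contradiction. □

## 5. Estimating the size of interval abstractions

### 5.1. A universal bounded-parameter MDP

Overlap removes the obstruction of Theorem 3. Describing each state by its approximate future to a fixed depth would give a tower of height about $H\ln(1/\varepsilon)$. To reach height $O(h)$, we omit the description of those successors whose values lie in a narrow window.

**Theorem 4.** *For every $\gamma\in[1/2,1)$, $\varepsilon\in(0,1)$ and action set $A$, there is one BMDP with at most $\mathrm{tow}(Ch+\log^*m)$ states that certifies every state of every MDP with action set $A$ to accuracy $\varepsilon$. Here $C$ is an absolute constant.*

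Put $\theta=\varepsilon/3$, $N=\lceil16H/\theta\rceil$ and $\delta=1/N$. Write $[x]$ for $x$ rounded down to a multiple of $\delta$. Abstract states will have levels, and level $j$ is allowed an extra error $z_j$, where
$$z_0=1,\qquad z_{j+1}=\max\Big\{0,\ \gamma z_j-\tfrac1{100}\theta^{1/3}z_j^{4/3}-\tfrac12\theta\beta\Big\}.\tag{6}$$
Let $n$ be the first index with $z_n=0$.

**Lemma 3.** $n\le1205h+2$.

**Proof.** See Appendix A. □

We define sets $B_0,\dots,B_n$ and, for every MDP with action set $A$, maps $\phi_j:Q\to B_j$. The set $B_0$ consists of one state $\top$, which is absorbing and has reward interval $[0,1]$.

Let $1\le j\le n$, $z=z_{j-1}$ and $k=|B_{j-1}|$. For a state $s$ and action $\alpha$, let $S$ have law $F_s(\alpha)$. Choose $y_\alpha\in[0,1]$ to maximize the probability that $v(S)$ lies in the *window* $W_\alpha=[y_\alpha,y_\alpha+z/4]$. For $b'\in B_{j-1}$, let $p_\alpha(b')$ be
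$$\Pr[v(S)\notin W_\alpha,\ \phi_{j-1}(S)=b']$$
rounded down to a multiple of $\delta/k$. Define
$$\phi_j(s)=\big(j,\ [v(s)],\ [R(s)],\ ([y_\alpha],p_\alpha)_{\alpha\in A}\big).$$
Let $B_j$ be the finite set of tuples that arise in this way from any MDP. Write $x(b)$ for the second entry of a tuple $b$.

The BMDP has state set $B_0\cup\dots\cup B_n$. At $b=\phi_j(s)$, the reward ranges from $[R(s)]$ to $[R(s)]+\delta$. The interval for moving to $b'$ under $\alpha$ is:

- $[p_\alpha(b'),\,p_\alpha(b')+\delta/k]$ if $b'\in B_{j-1}$;
- $[0,1]$ if $b'\in B_n$ and $[y_\alpha]\le x(b')\le[y_\alpha]+\delta+z/4$;
- $[0,0]$ otherwise.

All upper endpoints are truncated at $1$. These intervals depend only on the tuple $b$. The definition is not circular, because a tuple records no probabilities of individual states in $B_n$.

Relate $s$ to $\phi_j(s)$ for every $j$. This is a simulation. At level $0$ the witness has $Z=\top$, and at level $j\ge1$ it has
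$$Z=\begin{cases}\phi_n(S)&\text{if }v(S)\in W_\alpha,\\ \phi_{j-1}(S)&\text{otherwise.}\end{cases}\tag{7}$$

**Lemma 4.** *Every state in $B_n$ has width at most $\varepsilon$.*

**Proof.** See Appendix A. □

**Proof of Theorem 4.** By Lemma 4, it remains to count states. With $k=|B_{j-1}|$,
$$|B_j|\le(N+1)^{2+m}(Nk+1)^{mk}\le2^{4mNk^2}.$$
Put $w_j=4mN|B_j|^2$. Then $w_j\le4mN\,2^{2w_{j-1}}\le2^{3w_{j-1}}$, so $4w_j\le2^{4w_{j-1}}$. It follows that $|B_j|\le\mathrm{tow}(j+\log^*(16mN))$. The total number of states is therefore at most
$$\mathrm{tow}\big(n+\log^*m+\log^*N+O(1)\big).$$
Bernoulli's inequality gives $h\ge\ln(1+Hu)\ge\max\{\ln2,\frac14\ln(H/\varepsilon)\}$. Hence $\log^*N+O(1)=O(h)$, and Lemma 3 finishes the proof. □

### 5.2. A matching lower bound

**Theorem 5.** *For every $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1/8)$ there is a chain with a state $s_0$ such that every BMDP certifying $s_0$ to accuracy $\varepsilon$ has at least $\mathrm{tow}(2^{-14}h)$ states.*

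The states of this chain carry labels that have no effect on their values. The labels are chosen so that states with different labels seldom have a successor label in common.

**Lemma 5.** *There are disjoint finite sets $\mathcal T_0,\mathcal T_1,\dots$ of increasing size, with $\mathcal T_0=\{1,\dots,2^{15}\}$ and $|\mathcal T_k|\ge2\,\mathrm{tow}(k)$, such that the following holds for $k\ge1$. Every $\tau\in\mathcal T_k$ is a nonempty subset of $\mathcal T_{k-1}$, and distinct $\tau,\tilde\tau\in\mathcal T_k$ satisfy*
$$|\tau\cap\tilde\tau|\le2^{-k-2}|\tau|.$$

**Proof.** See Appendix A. □

In this subsection $n\ge1$ is a free parameter. Put
$$J=2^{15}n,\qquad r=\lceil H/(n+2)\rceil,\qquad\lambda=\gamma(1-\beta/4).$$
The chain runs for $r$ rounds of $n+2$ steps each. A state has the form $(i,x)$ or $(i,x,\tau)$, where $i$ counts the remaining rounds, $x\in(0,1)$ is the reward, and $\tau$ is a label. The state set consists of everything reachable from $s_0=(r,1/2)$ under these rules:

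1. From $(i,x)$ with $i\ge1$, move to $(i,x,\tau)$ with $\tau$ uniform in $\mathcal T_n$.
2. From $(i,x,\tau)$ with $\tau\in\mathcal T_k$ and $k\ge1$, move to $(i,\ x+\sqrt\beta\,\psi(x)\xi/J,\ \tau')$. Here $\xi$ is uniform in $\{-J,\dots,J\}$, and $\tau'$ is independent of $\xi$ and uniform in $\tau$.
3. From $(i,x,\tau)$ with $\tau\in\mathcal T_0$, move to $(i-1,\ x\pm\sqrt\beta\,\psi(x)\tau/J)$ with a fair sign.
4. The states $(0,x)$ are absorbing.

At every step the next reward $X$ satisfies $\mathbb EX=x$ and $|X-x|\le\sqrt\beta\,\psi(x)$. Thus rewards stay in $(0,1)$, and the value of each state is its reward $x$. Using (3), $\psi\le1/4$ and $|\psi'|\le1$, we also have
$$\mathbb E\psi(X)\ge(1-\beta/4)\psi(x),\qquad\psi(X)\le2\psi(x).\tag{8}$$

The next lemma says that a small BMDP adds to its error in every round.

**Lemma 6.** *Suppose a BMDP with at most $|\mathcal T_n|/2$ states simulates this chain. Let $1\le i\le r$, $a\in[0,1/2]$ and $\rho=\sqrt\beta/(64J)$. If $U(b)\ge x+a\psi(x)$ whenever $(i-1,x)\sim b$, then*
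$$U(b)\ge x+\lambda^{n+2}(a+\rho)\psi(x)\qquad\text{whenever }(i,x)\sim b.$$

**Proof.** See Appendix A. □

**Proof of Theorem 5.** Let $c=2^{-14}$ and $n=\lfloor ch\rfloor$. The claim is trivial if $n=0$. Otherwise, suppose that a BMDP with at most $|\mathcal T_n|/2$ states simulates the chain, and let $s_0\sim b$.

Put $\Lambda=\lambda^{n+2}$, $a_0=0$ and $a_i=\min\{1/2,\Lambda(a_{i-1}+\rho)\}$. Lemma 1 supplies the hypothesis of Lemma 6 for $i=1$. By induction, $U(b)\ge1/2+a_r/4$. Also $L(b)\le1/2$ by Lemma 1.

The sequence $a_i$ is nondecreasing, and $\Lambda^r\le\gamma^H<1/2$. Summing the geometric series gives
$$U(b)-L(b)\ge\min\Big\{\frac18,\ \frac{\rho}{8(\Lambda^{-1}-1)}\Big\}.$$
Since $\beta\le1/2$, we have $\lambda\ge e^{-2\beta}$. Together with $n+2\le3n$, this yields
$$\Lambda^{-1}-1\le e^{6\beta n}-1\le(1+u)^{6c}-1\le6cu.$$
Also $n\le cHu$, $\rho/8=\sqrt\beta/(2^{24}n)$ and $u^2=\beta^{3/2}/\varepsilon$. Therefore
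$$\frac{\rho}{8(\Lambda^{-1}-1)}\ge\frac{\beta^{3/2}}{6\cdot2^{24}c^2u^2}=\frac83\,\varepsilon .$$
So $b$ has width greater than $\varepsilon$. A certifying BMDP must have more than $|\mathcal T_n|/2\ge\mathrm{tow}(n)$ states. □

A horizon that grows extremely slowly with the number of states can thus prevent almost all compression.

**Corollary 1.** *There are arbitrarily large chains, with horizon $H=O((\log^*|Q|)^4)$, in which certifying one specified state to accuracy $1/10$ requires $\Omega(|Q|/\log|Q|)$ abstract states.*

**Proof.** Fix $\varepsilon=1/10$ and let $H\to\infty$ in the preceding proof. Then $n=\Theta(H^{1/4})$ and $n\le\log^*|Q|$. A state is determined by its distance from $s_0$, its reward and its label. Hence $|Q|\le2^{O(H\log H)}|\mathcal T_n|$. Since $|\mathcal T_n|\ge\mathrm{tow}(n)$, the first factor is eventually at most $\log|\mathcal T_n|\le\log|Q|$. □

## 6. Sparse models

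The chain of Section 5.2 has states with very many successors. Planning problems often have only a few outcomes per action. For a fixed discount factor this removes the tower, but the required size is still exponential.

**Theorem 6.** *Fix $\gamma\in[1/2,1)$, $m\ge1$ and $d\ge3$. Among MDPs with at most $d$ successors for each state and action, the worst-case number of BMDP states needed to certify all states to accuracy $\varepsilon$ is $\exp(\varepsilon^{-\Theta(1)})$ as $\varepsilon\to0$.*

**Proof.** For the upper bound, restrict the construction of Section 5.1 to these MDPs. Each $p_\alpha$ has at most $d$ nonzero entries, so $|B_j|\le(2N|B_{j-1}|)^{4md}$. Hence $\ln|B_j|\le(5md)^j\ln(2N)$. For fixed $\gamma$, Lemma 3 gives $n=O(\ln(1/\varepsilon))$.

For the lower bound one action suffices, since the others can be copies of it. Define vector spaces $G_0=\mathbb F_2$ and
$$G_k=\{(\tau_{-1},\tau_0,\tau_1)\in G_{k-1}^3:\ \tau_{-1}+\tau_0+\tau_1=0\}.$$
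Then $|G_k|=2^{2^k}$. For $k\ge1$, distinct elements of $G_k$ differ in at least two of their three components.

Fix $n$ and put $\eta=1/(2n+2)$. A state $(k,x,\tau)$, with $\tau\in G_k$, has reward $x$. For $k\ge1$ it moves to $(k-1,x+\eta\xi,\tau_\xi)$, with $\xi$ uniform in $\{-1,0,1\}$. The state $(0,x,1)$ moves to $(0,x\pm\eta,0)$ with a fair sign, and $(0,x,0)$ is absorbing. Keep the states reachable from those of the form $(n,1/2,\tau)$. All rewards lie in $[0,1]$, and each state has value $x$.

We claim that, for $\tau\ne\tilde\tau$,
$$\Delta\big((k,x,\tau),(k,x,\tilde\tau)\big)\ge6^{-k}\eta/2 .$$
Theorem 2 and Lemma 1 give $\Delta(s,t)\ge|v(s)-v(t)|$. For $k=0$, Eq. (5) therefore gives the lower bound $\gamma\eta\ge\eta/2$.

For $k\ge1$, fix $y$ and a coupling in (5). At most one $\xi$ has $|x+\eta\xi-y|<\eta/2$. So some $\xi$ has both $|x+\eta\xi-y|\ge\eta/2$ and $\tau_\xi\ne\tilde\tau_\xi$. When $S$ takes this branch, either $T$ takes another branch and $\Delta(S,T)\ge\eta$, or the inductive hypothesis applies. The branch has probability $1/3$, and $\gamma/3\ge1/6$. This proves the claim.

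If $\varepsilon<12^{-n}/4$, then $\varepsilon<6^{-n}\eta/2$. By Theorem 2, the $2^{2^n}$ states $(n,1/2,\tau)$ need distinct certifying states. Taking $n$ as large as possible gives the lower bound $2^{\Omega(\varepsilon^{-1/4})}$. □

## 7. Related work and conclusions

The aggregation method studied here is due to Dean, Givan and Leach [3,7], who proved that its bounds are sound. Interval specifications and their simulation relation come from Jonsson and Larsen [13]. Fecher, Leucker and Wolf [4] and Klink [15] developed interval abstraction for model checking. It is well known that keeping the set of rows, as in the game-based abstraction of Kattenbelt et al. [14], can be more precise than keeping intervals over the same partition. Our results measure how many additional states are needed to recover that precision.

Jaeger et al. [12] prove that bounded-horizon bounds converge under refinement for a class of continuous-state models. The closest negative result we know is by Gracia and Lahijanian [9]. They exhibit a continuous-state system and a reach-avoid property for which a standard interval construction on uniform partitions does not converge, and they obtain convergence with set-valued models [9,10]. That leaves open whether better partitions, or other interval constructions, avoid the difficulty. For discounted values, Theorem 3 gives an obstruction for all partitions, and Theorem 1 gives the worst-case size over all simulations. We know of no earlier size bound of either kind.

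Equation (5) modifies the bisimulation metric of Ferns, Panangaden and Precup [5]. Size bounds independent of the original state space are familiar in value-based aggregation [11], where the reduced model need not certify its own error. Applying a concave or convex transformation to a value function to obtain a one-sided Bellman inequality, as we do in Lemma 4, is a standard device; see [2] for a recent use. Lemma 5 is the Gilbert–Varshamov argument. The idea of iterating exponentially large set systems to force a tower comes from Gowers's lower bound for the regularity lemma [8]. Garbe and Hladký [6] obtain a tower for partitions that need only equalize degrees. Those results require the blocks to be homogeneous, whereas we require only a narrow value interval at one state.

The scope of our results is limited in three ways. The lower bounds concern the worst case, and we have not optimized their constants. The maps in Theorem 4 use the optimal value function, so that theorem establishes existence and is not a faster planning algorithm. Finally, Definition 1 matches one step with one step and preserves rewards. It does not cover reward shaping or auxiliary states that take no time.

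Within that scope, we have determined the worst-case size of a bounded-parameter abstraction up to a constant factor in the height of the tower. No method of choosing abstract states can guarantee a size that is elementary in $1/\varepsilon$ and $H$, although polynomial size is possible once constraints may link several transition probabilities.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** Let $e$ be the maximum of $v(s)-U(b)$ over related pairs. At a maximizing pair, take a witness for an optimal action of $s$. Then $e\le\gamma\,\mathbb E[v(S)-U(Z)]\le\gamma e$, so $e\le0$.

The controller keeps in memory a state $b$ related to the current state $s$. It plays an action attaining the maximum in the equation for $L(b)$. After observing the successor, it draws its new memory from the conditional law of $Z$ given $S$ in the witness. Let $w(s,b)$ be its value. The same maximum argument, applied to $L(b)-w(s,b)$, gives $L(b)\le w(s,b)\le v(s)$. □

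**Proof of Lemma 2.** Let $(S,Z)$ and $(T,Z')$ be witnesses for $s$ and $t$. Let $p$ and $q$ be the laws of $Z$ and $Z'$. Choose a median $y\in[0,1]$ of $U$ under the measure $|p-q|$.

Define $\chi=1$ where $U>y$ and $\chi=-1$ where $U<y$. Because $y$ is a median, we can choose $\chi\in[-1,1]$ on the remaining states so that $\sum\chi|p-q|=0$. The vector
$$p^*=\tfrac12(p+q)+\tfrac12\chi|p-q|$$
is a distribution lying between $p$ and $q$ in each coordinate. Hence $p^*\in\mathcal F(b)$, and
$$2p^*\cdot U=(p+q)\cdot U+\sum_{b'}|p(b')-q(b')|\,|U(b')-y|.$$

Couple $Z$ and $Z'$ maximally, so that $\Pr[Z=Z'=b']=\min\{p(b'),q(b')\}$. Draw $S$ and $T$ from their conditional laws given $Z$ and $Z'$. The last identity becomes
$$2p^*\cdot U=\mathbb E\Big[U(Z)+U(Z')+\mathbf 1_{Z\ne Z'}\big(|U(Z)-y|+|U(Z')-y|\big)\Big].$$
When $Z=Z'$, condition (ii) bounds the integrand below by $g(S)+g(T)+D(S,T)$. When $Z\ne Z'$, condition (i) bounds it below by $g(S)+g(T)+|g(S)-y|+|g(T)-y|$, because $x\mapsto x+|x-y|$ is nondecreasing. Finally, $U(b)\ge\beta\max\{R(s),R(t)\}+\gamma\,p^*\cdot U$. □

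**Proof of Lemma 3.** While $z_j>0$, put $Y_j=z_j^{-1/3}$. By (6) and the inequality $(1-t)^{-1/3}\ge1+t/3$, we have
$$Y_{j+1}\ge(1+\beta/3)Y_j+\theta^{1/3}/300$$
whenever $z_{j+1}>0$. Hence
$$Y_j\ge\tfrac1{100}\theta^{1/3}H\big((1+\beta/3)^j-1\big).$$

Let $j_0=\lceil1204h\rceil$. We may assume that $z_{j_0}>0$. Since $\ln(1+\beta/3)\ge\beta/4$,
$$(1+\beta/3)^{j_0}\ge(1+u)^{301}\ge1+300u(1+u).$$
Thus $Y_{j_0}\ge3\theta^{1/3}Hu(1+u)$. Using $H^3u^4=\varepsilon^{-2}=1/(9\theta^2)$, we obtain
$$z_{j_0}\le\frac{\theta u}{3(1+u)^3}\le\frac\theta3\ln(1+u)=\frac{\theta\beta h}{3}.$$
Each further step either reaches zero or subtracts at least $\theta\beta/2$. At most $h+1$ further steps are needed. □

**Proof of Lemma 4.** Put $\omega(x)=\theta(1+\psi(x))$ and $f_\pm(x)=x\pm\omega(x)$. On $[0,1]$, both $f_+$ and $f_-$ are increasing with slope at most $2$. Define $\bar U(\top)=1$ and $\bar L(\top)=0$. For $b\in B_j$ with $j\ge1$, define
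$$\bar U(b)=f_+(x(b))+z_j,\qquad\bar L(b)=f_-(x(b))-z_j .$$
On $B_n$ we have $\bar U-\bar L\le5\theta/2\le\varepsilon$, so it suffices to verify the hypotheses of (2). They hold with equality at $\top$.

Fix $b\in B_j$ with $j\ge1$, and an MDP and state $s$ with $\phi_j(s)=b$. Fix an action $\alpha$ and any $p\in\mathcal F(b,\alpha)$. Let $(S,Z)$ be the witness (7), and put
$$z=z_{j-1},\quad\mu=\mathbb Ev(S),\quad\sigma^2=\operatorname{Var}v(S),\quad\eta=\Pr[v(S)\in W_\alpha],\quad q=\beta R(s)+\gamma\mu .$$

*Step 1: comparing $p$ with the witness.* On $B_{j-1}$, the law of $Z$ and $p$ differ by at most $\delta$ in $\ell_1$ norm. Both put all their other mass on $B_n$. If we collapse $B_n$ to a point, their total variation distance is at most $\delta$. We can therefore couple $(S,Z)$ with a variable $Z'$ of law $p$ so that, with probability at least $1-\delta$, one of the following cases occurs.

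- $v(S)\notin W_\alpha$ and $Z'=\phi_{j-1}(S)$.
- $v(S)\in W_\alpha$ and $Z'\in B_n$. In this case $|x(Z')-v(S)|\le z/4+\delta$.

Consider the two differences $\bar U(Z')-f_+(v(S))$ and $f_-(v(S))-\bar L(Z')$. In the first case each is at most $z+2\delta$. This includes $Z'=\top$, where $z=1$. In the second case each is at most $z/2+2\delta$, because $z_n=0$. In all cases each is at most $3$. Thus each has expectation at most
$$z-\eta z/2+5\delta.\tag{A.1}$$

*Step 2: the gain from concavity.* Since $\psi$ is concave and nonnegative, $\psi(q)\ge\gamma\psi(\mu)$. By (3),
$$\gamma\,\mathbb E\,\omega(v(S))\le\omega(q)-\theta\beta-\gamma\theta\sigma^2.\tag{A.2}$$

*Step 3: either the variance or the window probability is large.* By Chebyshev's inequality, $v(S)$ lies within $2\sigma$ of $\mu$ with probability at least $3/4$. That range is covered by at most $16\sigma/z+1$ windows. Hence
$$\eta\ge\frac{3z}{4(16\sigma+z)}.$$
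Let $\sigma_0=(z^2/\theta)^{1/3}$, and note that $\sigma_0\ge z$. If $\sigma\ge\sigma_0$, then $\theta\sigma^2\ge\theta^{1/3}z^{4/3}$. Otherwise $\eta z/2\ge3z^2/(136\sigma_0)=\frac3{136}\theta^{1/3}z^{4/3}$. Since $\gamma\ge1/2$, in both cases
$$\gamma(\theta\sigma^2+\eta z/2)\ge\tfrac1{100}\theta^{1/3}z^{4/3}.\tag{A.3}$$

*Step 4: the Bellman inequalities.* By (A.3), (6) and $8\delta\le\theta\beta/2$,
$$\gamma z-\gamma(\theta\sigma^2+\eta z/2)-\theta\beta+6\delta\le z_j-2\delta .$$
Both endpoints of the reward interval are within $\delta$ of $R(s)$. Combining these facts with (A.1) and (A.2) gives
$$\beta R_\uparrow(b)+\gamma\,p\cdot\bar U\le f_+(q)+z_j-2\delta,\qquad\beta R_\downarrow(b)+\gamma\,p\cdot\bar L\ge f_-(q)-z_j .$$
For every action, $q\le v(s)\le x(b)+\delta$, so the first right side is at most $\bar U(b)$. For an optimal action of $s$, we have $q=v(s)\ge x(b)$, so the second is at least $\bar L(b)$. Since $p$ was arbitrary, (2) applies. □

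**Proof of Lemma 5.** Put $w_0=32$ and $w_k=2^{w_{k-1}-2k-10}$. By induction these are increasing integers with $w_k\ge\mathrm{tow}(k)+4k+20$. We construct $\mathcal T_k$ with $2^{2k+10}w_k$ elements. For $k\ge1$ this number equals $2^{w_{k-1}}$.

Given $\mathcal T_{k-1}$, put $w=w_{k-1}$ and $q=2^{k+4}$, so that $|\mathcal T_{k-1}|=q^2w$. Identify $\mathcal T_{k-1}$ with $\{1,\dots,qw\}\times\{1,\dots,q\}$. The graph of a word of length $qw$ over $q$ letters is then a subset of size $qw$.

Let $Y$ count the positions in which a uniformly random word agrees with a fixed word. Then $\mathbb E2^Y=(1+1/q)^{qw}\le4^w$, so $\Pr[Y>4w]\le4^{-w}$. We can therefore greedily choose $2^w$ words, any two of which agree in at most $4w=2^{-k-2}qw$ positions. Their graphs form $\mathcal T_k$. □

**Proof of Lemma 6.** For $-1\le k\le n$, put $g_k(x)=x+\lambda^{k+1}a\psi(x)$. Each $g_k$ has slope at least $1/2$. We also apply $g_k$ to a state by applying it to the state's reward. By (8), every step from reward $x$ to reward $X$ satisfies
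$$\beta x+\gamma\,\mathbb Eg_{k-1}(X)\ge g_k(x).\tag{A.4}$$
If a state with reward $x$ is related to $b$, its witness gives $U(b)\ge\beta x+\gamma\,\mathbb EU(Z)$. The hypothesis of the lemma and induction on $k$ therefore yield
$$U(b)\ge g_k(x)\qquad\text{whenever }(i,x,\tau)\sim b\text{ and }\tau\in\mathcal T_k.\tag{A.5}$$

Define
$$e_0=\frac{\lambda\sqrt\beta}{8J},\qquad e_k=\lambda(1-2^{-k-2})(1-2/J)\,e_{k-1}.$$

*Claim.* If $b$ is related to both $(i,x,\tau)$ and $(i,x,\tilde\tau)$, where $\tau\ne\tilde\tau$ are in $\mathcal T_k$, then
$$2U(b)\ge2g_k(x)+e_k\psi(x).\tag{A.6}$$

We prove the claim by induction on $k$, applying Lemma 2 with $g=g_{k-1}$. Condition (i) of that lemma is our hypothesis when $k=0$, and is (A.5) otherwise. Put $\Gamma=\sqrt\beta\,\psi(x)/(2J)$. Successors with different rewards have $g$-values at least $\Gamma$ apart.

For $k=0$, take $D(s',t')=|g(s')-g(t')|$. By rule 3, the two states have no successor reward in common. The minimum in Lemma 2 is thus always at least $\Gamma$. Since $\gamma\Gamma\ge e_0\psi(x)$, (A.4) gives (A.6).

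For $k\ge1$, define $D$ as follows:

- $D=\Gamma$ on pairs with different rewards;
- $D=e_{k-1}\psi(x')$ on pairs with the same reward $x'$ and different labels;
- $D=0$ on identical pairs.

Condition (ii) holds by (A.5) and the inductive hypothesis. Let $y$ and $(S,T)$ be given by Lemma 2, and write $S=(i,X,\tau')$. Consider the event that
$$\tau'\notin\tilde\tau\quad\text{and}\quad|g(X)-y|\ge\Gamma/2 .$$
The label of $T$ always lies in $\tilde\tau$, so on this event $S$ and $T$ have different labels. By (8) and $e_{k-1}\le\sqrt\beta/(8J)$, we have $e_{k-1}\psi(X)\le\Gamma/2$. On this event, the minimum in Lemma 2 is therefore at least $e_{k-1}\psi(X)$. Elsewhere it is nonnegative.

By Lemma 5, the first condition of the event fails with probability at most $2^{-k-2}$. The second fails for at most one of the $2J+1$ equally likely values of $X$. Moreover, $X$ and $\tau'$ are independent. By (8), the expected minimum is at least
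$$e_{k-1}(1-2^{-k-2})\Big(1-\frac\beta4-\frac1J\Big)\psi(x)\ge\frac{e_k}{\gamma}\,\psi(x).$$
With (A.4), this proves the claim.

Since $\sum_{k\ge1}2^{-k-2}+2n/J\le1/2$, we have
$$e_n\ge\lambda^{n+1}\frac{\sqrt\beta}{16J}=4\lambda^{n+1}\rho .$$

Finally, let $(i,x)\sim b$, with witness $(S,Z)$. Call an abstract state *pure* if it is related to at most one of the states $(i,x,\tau)$ with $\tau\in\mathcal T_n$. The variable $S$ is uniform on these states, so $Z$ equals any given pure state with probability at most $1/|\mathcal T_n|$. The BMDP has at most $|\mathcal T_n|/2$ states, so $Z$ is not pure with probability at least $1/2$. By (A.5) and (A.6),
$$U(b)\ge\beta x+\gamma\Big(g_n(x)+\tfrac14e_n\psi(x)\Big)\ge x+\lambda^{n+2}(a+\rho)\psi(x).\qquad\square$$
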